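# Under an Error Bound, an Augmented Lagrangian Method Attains Weak Second-Order Stationarity Whenever Minimizers Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak second-order condition (WSOC) may fail at minimizers of a nonlinear program. Even when the constraints rule this out, the second-order safeguarded augmented Lagrangian method may converge to a point that violates it. We close this gap at points satisfying the usual error bound, with no rank assumption. Let $\Gamma$ be the worst violation of WSOC that a point can exhibit as a global minimizer, over all objectives with a prescribed gradient there. We add a semidefinite search to the method. Every feasible accumulation point satisfying the error bound is then a KKT point whose violation is at most $\min\{\sqrt{2m}\,\Gamma,\ \Gamma+\delta D\}$. Here $m$ is the number of constraints, $D$ measures the size of the Hessians, and $\delta>0$ is chosen by the user. In particular, given the error bound, every constraint qualification that yields WSOC at minimizers yields it for the method. For fixed $\delta$, each search solves polynomially many convex programs. For Lipschitz Hessians, we obtain a nonasymptotic estimate with constants polynomial in a local condition bound. Unless P = NP, the underlying polynomial descent guarantee can neither dispense with the error bound nor hold with $\Gamma$ in place of the minimum above.

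**Keywords** Augmented Lagrangian methods · Second-order optimality conditions · Constraint qualifications · Error bound · Semidefinite relaxation

**Mathematics Subject Classification** 90C30 · 90C46 · 90C22 · 90C60

## 1 Introduction

Our subject is the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1}
$$

with $f$, $g=(g_1,\dots,g_p)$ and $h=(h_1,\dots,h_q)$ of class $C^2$. Write $c=(g,h)$, $m=p+q$ and $\mathcal L(x,y)=f(x)+y^Tc(x)$, and let $\Omega$ be the feasible set. At $x^*\in\Omega$, let $\mathcal A$ index the equalities and the active inequalities, and let $\Lambda$ be the set of Karush-Kuhn-Tucker (KKT) multipliers. The weak critical cone is the subspace

$$
S=\{d\in\mathbb R^n\mid \nabla c_i(x^*)^Td=0\text{ for all } i\in\mathcal A\}.
$$

The *weak second-order condition* (WSOC) asks that $\nabla^2_x\mathcal L(x^*,y)$ be positive semidefinite on $S$ for some $y\in\Lambda$. At a KKT point, we measure its violation by

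$$
\nu_f(x^*)=\inf\{\nu\ge0\mid \nabla_x^2\mathcal L(x^*,y)+\nu\mathbb I\succeq0\text{ on }S\text{ for some }y\in\Lambda\}.
$$

Two lines of work concern WSOC. The first asks when minimizers satisfy it. The Mangasarian-Fromovitz constraint qualification (MFCQ) is not enough [8, 10]. It becomes enough if $\Lambda$ is a segment [11], or if the rank of the active gradients increases by at most one near $x^*$. The latter statement was conjectured in [7], studied in [13] and proved in [21].

The second line asks when the accumulation points of an algorithm satisfy WSOC. For the second-order safeguarded augmented Lagrangian method (SALM) of [2], the early answers involved constant rank [6, 7], and Haeser [16] identified an obstacle to removing that assumption. Andreani, Haeser, Prado, Schuverdt and Secchin [4] replaced it by *strong-EB*, a family of error bounds for $\Omega$ and for equality systems formed from subsets of the active constraints. They also found the weakest constraint qualification (CQ) for SALM, called *AL2-regularity*. A further sufficient condition for AL2-regularity appears in [3].

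These two lines do not meet. In Example 5.1, MFCQ holds and every objective minimized at the origin satisfies WSOC there. Yet SALM can converge to the origin while WSOC fails. The result of [4] is the best possible for one method, and it leaves open whether another efficient method can succeed under *every* CQ for WSOC.

We show that one can, at points satisfying the ordinary error bound. The result is quantitative and needs no second-order CQ. Let $\Gamma$ be the supremum of $\nu_\varphi(x^*)$ over the objectives $\varphi$ with $\nabla\varphi(x^*)=\nabla f(x^*)$ whose unique global minimizer on $\Omega$ is $x^*$. A method that is allowed to converge to such a minimizer cannot guarantee a violation below $\Gamma$ for all objectives with that gradient. Our method guarantees

$$
\nu_f(x^*)\le\min\{\sqrt{2m}\,\Gamma,\ \Gamma+\delta D\} \tag{2}
$$

at each feasible accumulation point satisfying the error bound (Theorem 4.2). Here $\delta\in(0,1]$ is an input and $D$ is defined in (3). The first bound gives WSOC whenever $\Gamma=0$. The second is within $\delta D$ of the best possible.

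The cost matters, because exhaustive search could also exclude bad limits eventually. Global minimization of nonconvex models can enforce strong optimality conditions [14], but such subproblems are intractable in general. Complexity bounds such as those in [18] measure curvature on the null space of the Jacobian at the computed point, which need not approach $S$ when the rank drops.

For fixed $\delta$, our search uses polynomially many convex programs. For Lipschitz Hessians, Theorem 4.3 gives a version of (2) at every iteration, with constants polynomial in a local condition bound.

The key observation is that the behavior of minimizers controls the gap of a semidefinite relaxation on *every subspace* of $S$. A search can therefore shrink the subspace to a line with a controlled loss of negative curvature.

Section 2 collects consequences of the error bound. Section 3 develops the observation just described. Section 4 presents the method and its convergence theory, Section 5 proves the negative results, and Section 6 concludes.

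**Notation**

- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle H,X\rangle=\operatorname{tr}(HX)$.
- $\mathcal B(x,a)$ is the open ball with center $x$ and radius $a$.
- $\Pi$ is the projection onto $\mathbb Y=\mathbb R^p_+\times\mathbb R^q$. Thus $y^Tz\le\|y\|\|\Pi z\|$ for $y\in\mathbb Y$.
- $r(x)=\Pi c(x)$ and $P(x)=\frac12\|r(x)\|^2$, so that $\nabla P(x)=c'(x)^Tr(x)$.
- For a nonzero subspace $W$, $\mathcal X(W)$ is the set of positive semidefinite matrices with trace one and range in $W$.
- For a function $\sigma$ of matrices, $\sigma[d]=\sigma(dd^T)$.

## 2 Technical Background

**Definition 2.1** The *error bound* (EB) holds at $x^*\in\Omega$ if, for some $\kappa>0$, we have $\operatorname{dist}(x,\Omega)\le\kappa\|r(x)\|$ for all $x$ near $x^*$.

Let $x^*$ be a KKT point satisfying EB. Choose one point in each minimal face of the polyhedron $\Lambda$, and let $\Lambda_0$ be the convex hull of these finitely many points. If $\Lambda$ is bounded, then $\Lambda_0=\Lambda$. Put

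$$
D=\max_{y\in\Lambda_0}\Big(\|\nabla^2f(x^*)\|+\sum_{i=1}^m|y_i|\,\|\nabla^2c_i(x^*)\|\Big). \tag{3}
$$

Clearly $\nu_f(x^*)\le D$. If $S=\{0\}$, then $\nu_f(x^*)=0$, so we assume $S\ne\{0\}$ whenever $\mathcal X(S)$ is used.

The next lemma is the standard linear programming argument behind second-order conditions under an error bound; compare [15].

**Lemma 2.1** *Let $x^*$ be a KKT point satisfying EB. For $X\in\mathcal X(S)$, the supremum*

$$
\sigma(X)=\sup_{y\in\Lambda}\langle\nabla_x^2\mathcal L(x^*,y),X\rangle
$$

*is attained in $\Lambda_0$. It equals the optimal value of*

$$
\begin{aligned}
\min_w\quad&\langle\nabla^2f(x^*),X\rangle+\nabla f(x^*)^Tw\\
\text{s.t.}\quad&\nabla c_i(x^*)^Tw+\langle\nabla^2c_i(x^*),X\rangle\le0\quad(i\in\mathcal A),
\end{aligned} \tag{4}
$$

*where equality is required for $i>p$. There are solutions $w(X)$ of (4) that are bounded uniformly in $X$. Moreover,*

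$$
\nu_f(x^*)=\max\Big\{0,\,-\min_{X\in\mathcal X(S)}\sigma(X)\Big\}, \tag{5}
$$

*and WSOC holds if and only if $\nu_f(x^*)=0$.*

*Proof* For a unit vector $d\in S$, we have $\|r(x^*+td)\|=O(t^2)$. By EB, there are feasible points $x^*+td+\frac{t^2}{2}w_t$ with $w_t$ bounded as $t\downarrow0$. Taylor's formula shows that every cluster point of $w_t$ is feasible for (4) with $X=dd^T$. Taking convex combinations gives feasibility for every $X\in\mathcal X(S)$.

The dual of (4) is the maximization over $\Lambda\ne\emptyset$. Hence both problems have solutions and the same value. The maximum is attained on an entire minimal face, and so in $\Lambda_0$.

The solutions of (4) satisfy a linear system with a fixed matrix and a bounded right-hand side. Hoffman's bound [19] states that the distance to a nonempty polyhedron is at most a constant, depending only on the matrix, times the residual. Applied at $w=0$, it gives uniformly bounded solutions.

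Finally, the minimax theorem gives

$$
\min_{\mathcal X(S)}\sigma=\max_{y\in\Lambda_0}\lambda_{\min}\big(\nabla_x^2\mathcal L(x^*,y)|_S\big).
$$

By the definition of $\sigma$, no $y\in\Lambda$ gives a larger least eigenvalue. This proves (5) and shows that the infimum defining $\nu_f(x^*)$ is attained. □

**Definition 2.2** Let $x^*$ be a KKT point satisfying EB. A number $M\ge\max\{2,n,m\}$ is a *condition bound* at $x^*$ if:

- **(C1)** on $\mathcal B(x^*,1/M)$, the gradients and Hessians of $f,c_1,\dots,c_m$ have norm at most $M$, and $\operatorname{dist}(x,\Omega)\le M\|r(x)\|$;
- **(C2)** $g_i(x^*)\le-1/M$ for $i\notin\mathcal A$, and the nonzero singular values of $c_{\mathcal A}'(x^*)$ are at least $1/M$;
- **(C3)** $\|y\|\le M$ for $y\in\Lambda_0$, and $\|w(X)\|\le M$ for $X\in\mathcal X(S)$.

Every sufficiently large $M$ is a condition bound, so this is not an additional hypothesis. The method will not need to know $M$.

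Inequality (6) below is the Polyak-Łojasiewicz form of EB established in [5]. We include a proof to keep track of the constants.

**Lemma 2.2** *Let $x^*\in\Omega$ and $M\ge\max\{2,n,m\}$ satisfy (C1). Then*

$$
\|r(x)\|\le2M\|\nabla P(x)\|\quad\text{on }\mathcal B(x^*,M^{-3}). \tag{6}
$$

*If $R\ge4M^3$ and $\|z^0-x^*\|\le1/(8M^6)$, the iterates $z^{j+1}=z^j-\nabla P(z^j)/R$ remain in this ball and satisfy*

$$
\|z^j-z^0\|\le4M\|r(z^0)\|,\qquad \|r(z^j)\|\le e^{-j/R^2}.
$$

*Proof* Let $\bar x$ be a feasible point nearest to $x$, and write $\Delta=\|\bar x-x\|$ and $r=r(x)$. Taylor's formula gives

$$
0\ge r^Tc(\bar x)\ge\|r\|^2-\|\nabla P(x)\|\Delta-\tfrac12M^2\|r\|\Delta^2 .
$$

Since $\Delta\le M\|r\|$ and $\Delta\le M^{-3}$, (6) follows.

On the same ball, $\|r(x)\|\le M^2\|x-x^*\|$ and $\nabla P$ is $2M^3$-Lipschitz. Put $r_j=\|r(z^j)\|$. While the iterates stay in the ball, the descent lemma gives

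$$
r_j^2-r_{j+1}^2\ge\|\nabla P(z^j)\|^2/R.
$$

Together with (6), this yields

$$
r_{j+1}^2\le\Big(1-\frac1{4M^2R}\Big)r_j^2,\qquad \|z^{j+1}-z^j\|\le4M(r_j-r_{j+1}).
$$

Summing the second inequality gives $\|z^j-z^0\|\le4Mr_0$, and so $\|z^j-x^*\|\le\frac58M^{-3}$. The next step has length at most $\frac12\|z^j-x^*\|$ and therefore also stays in the ball. Induction completes the proof, because $r_0\le1$ and $R\ge8M^2$. □

## 3 From Minimizers to Directions of Negative Curvature

**Definition 3.1** The *second-order defect* at a KKT point $x^*$ is $\Gamma=\sup_\varphi\nu_\varphi(x^*)$. The supremum ranges over all $C^2$ functions $\varphi$ such that $\nabla\varphi(x^*)=\nabla f(x^*)$ and $x^*$ is the unique global minimizer of $\varphi$ on $\Omega$.

The defect depends on $f$ only through $\nabla f(x^*)$. Every CQ for WSOC forces $\Gamma=0$.

For $X\in\mathcal X(S)$, let $\hat\sigma(X)$ be the infimum of $\sum_j\alpha_j\sigma[d_j]$ over all convex combinations $X=\sum_j\alpha_jd_jd_j^T$ with unit vectors $d_j\in S$. Convexity of $\sigma$ gives $\hat\sigma\ge\sigma$.

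**Proposition 3.1** *Let $x^*$ be a KKT point satisfying EB.*

*(a) For every nonzero subspace $W\subset S$,*

$$
\min_{d\in W,\ \|d\|=1}\sigma[d]\le\min_{X\in\mathcal X(W)}\sigma(X)+\Gamma .
$$

*(b) We have $\Gamma\le\sup_{X\in\mathcal X(S)}\big(\hat\sigma(X)-\sigma(X)\big)$.*

*Proof* (a) Take any $\beta$ smaller than the left-hand side, and let $Q$ be the orthogonal projector onto $W^\perp$. By compactness of the unit sphere, there are $N,\alpha>0$ such that

$$
\max_{y\in\Lambda_0}d^T\big(\nabla_x^2\mathcal L(x^*,y)-\beta\mathbb I+NQ\big)d\ge\alpha\|d\|^2\quad\text{for all }d\in\mathbb R^n .
$$

With $u=x-x^*$ and $N'\ge0$, define

$$
\varphi(x)=\nabla f(x^*)^Tu+\tfrac12u^T\big(\nabla^2f(x^*)-\beta\mathbb I+NQ\big)u+N'\|u\|^4 .
$$

For feasible $x$,

$$
\varphi(x)\ge\max_{y\in\Lambda_0}\big(\varphi(x)+y^Tc(x)\big)\ge\tfrac\alpha2\|u\|^2+o(\|u\|^2).
$$

Thus $\varphi>0$ at the feasible points of a punctured neighborhood of $x^*$ that does not depend on $N'$. For large $N'$, we also have $\varphi>0$ outside that neighborhood. Hence $\varphi$ is admissible in Definition 3.1.

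For $X\in\mathcal X(W)$ we have $\langle Q,X\rangle=0$. Formula (5), applied to $\varphi$, therefore gives $\Gamma\ge\nu_\varphi(x^*)\ge\beta-\sigma(X)$. Letting $\beta$ increase proves (a).

(b) Let $\varphi$ be admissible and put $E=\nabla^2\varphi(x^*)-\nabla^2f(x^*)$. For a unit vector $d\in S$, the arc $x(t)=x^*+td+\frac{t^2}{2}w(dd^T)$ satisfies $\|r(x(t))\|=o(t^2)$ and

$$
\varphi(x(t))=\varphi(x^*)+\tfrac{t^2}{2}\big(\sigma[d]+d^TEd\big)+o(t^2).
$$

EB and minimality imply $\sigma[d]+d^TEd\ge0$. Averaging gives $\langle E,X\rangle\ge-\hat\sigma(X)$ on $\mathcal X(S)$. Now apply (5) to $\varphi$, for which $\sigma$ is replaced by $\sigma+\langle E,\cdot\rangle$. □

Part (a) says that good directions exist, and we now compute them. Since the method only has approximate data, we work in a slightly more general setting.

Let $V$ be a nonzero subspace, let $H_0,\dots,H_m$ be symmetric matrices, and let $\phi:\mathbb R^m\to\mathbb R$ be convex. Put

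$$
\tilde\sigma(X)=\langle H_0,X\rangle+\phi\big(\langle H_1,X\rangle,\dots,\langle H_m,X\rangle\big),\qquad
\Psi(W)=\min_{\mathcal X(W)}\tilde\sigma . \tag{7}
$$

Both procedures below start from a minimizer $X$ of $\tilde\sigma$ on $\mathcal X(V)$.

**Procedure I** (with an integer parameter $R\ge4$).

1. While $\ell=\operatorname{rank}X$ satisfies $\ell(\ell+1)/2>m+1$, do the following. Choose a symmetric $Z\ne0$, with range in that of $X$, such that $\operatorname{tr}Z=0$, $\langle H_i,Z\rangle=0$ for $i\ge1$, and $\langle H_0,Z\rangle\le0$. Move $X$ along $Z$ until its rank drops.
2. Set $W=\operatorname{range}X$. While $\dim W\ge2$, choose orthonormal $a,b\in W$ and replace $W$ by a subspace with the least value of $\Psi$ among
$$
W_j=\{d\in W\mid \sin(j\pi/R)\,a^Td=\cos(j\pi/R)\,b^Td\},\qquad 0\le j<R .
$$
3. Return a unit vector $v_{\rm I}\in W$.

**Procedure II** (with a parameter $\delta\in(0,1]$).

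1. Let $B_1,\dots,B_{2m+2}$ be the matrices $\pm(H_i-\langle H_i,X\rangle\mathbb I)/(2\|H_i\|)$, read as zero if $H_i=0$. Set $\beta=\delta/4$ and $\ell=\lceil2\beta^{-2}\ln(2m+2)\rceil$.
2. For $j=1,\dots,\ell$, let $d_j$ minimize $d^T\big(\sum_lp_{lj}B_l\big)d$ over the unit vectors of $V$, where $p_{lj}=\exp\big(\beta\sum_{i<j}d_i^TB_ld_i\big)$.
3. Return a minimizer $v_{\rm II}$ of $\tilde\sigma[\cdot]$ over a $(\delta/4)$-net of the unit sphere of $\operatorname{span}\{d_1,\dots,d_\ell\}$.

If this span has dimension $\ell'$, a suitable net consists of the normalized nonzero points of $\frac{\delta}{4\sqrt{\ell'}}\mathbb Z^{\ell'}$ in the ball of radius $2$. A volume comparison bounds its size by

$$
(50/\delta)^{\ell}\le(2m+2)^{C\delta^{-2}\ln(2/\delta)}, \tag{8}
$$

where $C$ is an absolute constant.

**Remark 3.1** Step 1 of Procedure I is the rank reduction of Barvinok [12] and Pataki [22]. Step 2 follows the classical idea of reducing search to evaluation. Procedure II uses known sparse approximation techniques [1, 17], followed by enumeration in the spirit of [20]. Exact rank-one decompositions are studied in [9, 24]. Our contribution here is to combine these tools with Proposition 3.1, which requires no structural knowledge of the Hessians.

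**Proposition 3.2** *Suppose that $G,D,\epsilon_0\ge0$ have the following properties.*

- **(R1)** *Every nonzero subspace $W\subset V$ contains a unit vector $d$ with $\tilde\sigma[d]\le\Psi(W)+G$.*
- **(R2)** *If $X',X''\in\mathcal X(V)$, $\alpha\in[0,1]$ and $|\langle H_i,X'-X''\rangle|\le\alpha\|H_i\|$ for $i=0,\dots,m$, then $|\tilde\sigma(X')-\tilde\sigma(X'')|\le\alpha D+\epsilon_0$.*

*Then*

$$
\tilde\sigma[v_{\rm I}]\le\Psi(V)+\sqrt{2m}\,\big(G+\pi D/R+\epsilon_0\big),\qquad
\tilde\sigma[v_{\rm II}]\le\Psi(V)+G+\delta D+2\epsilon_0 .
$$

*Proof* We use the inequality $|d^THd-d'^THd'|\le2\|H\|\|d-d'\|$, valid for unit vectors $d,d'$.

In Step 1 of Procedure I, the matrix $Z$ exists by a dimension count and a choice of sign. It is indefinite because its trace vanishes. Hence the rank does drop, and $X$ remains a minimizer. At the end of that step, $(\ell-1)(\ell+2)\le2m$. Step 2 therefore starts with $\Psi(W)=\Psi(V)$ and makes at most $\sqrt{2m}$ replacements.

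Consider one replacement, and take $d\in W$ as in (R1). Rotating its component in $\operatorname{span}\{a,b\}$ by an angle of at most $\pi/(2R)$ produces a unit vector $d'$ in some $W_j$. By (R2),

$$
\Psi(W_j)\le\tilde\sigma[d']\le\Psi(W)+G+\pi D/R+\epsilon_0 .
$$

The final subspace is a line, on which $\Psi(W)=\tilde\sigma[v_{\rm I}]$. This proves the first estimate.

In Procedure II, we have $\|B_l\|\le1$ and $\langle B_l,X\rangle=0$. The latter implies $\sum_lp_{lj}d_j^TB_ld_j\le0$. Since $e^{\beta s}\le\cosh\beta+s\sinh\beta$ for $|s|\le1$, each step multiplies the sum of the weights by at most $\cosh\beta\le e^{\beta^2/2}$. Consequently, $X'=\ell^{-1}\sum_jd_jd_j^T$ satisfies

$$
\max_l\langle B_l,X'\rangle\le\frac{\ln(2m+2)}{\beta\ell}+\frac\beta2\le\beta .
$$

Thus (R2) applies with $\alpha=\delta/2$ and gives $\tilde\sigma(X')\le\Psi(V)+\delta D/2+\epsilon_0$. By (R1), the range of $X'$ contains a unit vector $d$ with $\tilde\sigma[d]\le\tilde\sigma(X')+G$. Passing to a nearest point of the net adds at most $\delta D/2+\epsilon_0$. □

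## 4 Convergence Under the Error Bound Condition

Fix $\delta\in(0,1]$. The following search uses the directions of Section 3 to build trial points.

> **Algorithm 1** Probe$(x,R,\zeta)$, for an integer $R\ge4$ and $\zeta\in(0,1)$
>
> **step 1** Let $\mathcal A_R$ index the equalities and the inequalities with $g_i(x)\ge-1/R$. Let $V$ be spanned by the eigenvectors of $\sum_{i\in\mathcal A_R}\nabla c_i(x)\nabla c_i(x)^T$ with eigenvalues at most $R^{-2}$. If $V=\{0\}$, return no point.
>
> **step 2** Set $H_0=\nabla^2f(x)$. Set $(a_i,H_i)=(\nabla c_i(x),\nabla^2c_i(x))$ for $i\in\mathcal A_R$, and $(a_i,H_i)=(0,0)$ for the other constraints. With $s(X,w)=\big(a_i^Tw+\langle H_i,X\rangle\big)_{i=1}^m$, define
> $$
> \tilde\sigma(X)=\min_{\|w\|\le R}\Big\{\langle H_0,X\rangle+\nabla f(x)^Tw+R\,\|\Pi s(X,w)\|\Big\}. \tag{9}
> $$
>
> **step 3** Compute $v_{\rm I}$ and $v_{\rm II}$.
>
> **step 4** For each of these vectors $v$, let $w$ solve (9) for $X=vv^T$, and put
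> $$
> t=R^{-2},\qquad z^0=x+tv+\tfrac{t^2}{2}w .
> $$
> Perform $\lceil R^2\ln(1/\zeta)\rceil$ steps $z^{j+1}=z^j-\nabla P(z^j)/R$. Return the two final points $z_{\rm I}$ and $z_{\rm II}$.

The function (9) has the form (7). Each value $\Psi(W)$ is obtained from one convex program in $(X,w)$, which can be written as a semidefinite program.

In the rest of this section, $O(\cdot)$ hides a factor bounded by a universal polynomial in the condition bound $M$. Let $\omega(a)$ be the maximum of $\|\nabla^2\psi(x)-\nabla^2\psi(x^*)\|$ over $\|x-x^*\|\le a$ and $\psi\in\{f,c_1,\dots,c_m\}$. For the input $x$ of Algorithm 1, write

$$
\eta=\|x-x^*\|,\qquad \varepsilon=R^{-1}+\omega(3R^{-2})+R\,\omega(\eta). \tag{10}
$$

**Lemma 4.1** *Let $x^*$ be a KKT point satisfying EB, with condition bound $M$ and $\nu_f(x^*)>0$. Suppose that $R$ exceeds a suitable universal polynomial in $M$ and that $\eta\le R^{-5}$. Then:*

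*(a) $\mathcal A_R=\mathcal A$, $\dim V=\dim S$, and $\operatorname{dist}(v,S)=O(\eta)$ for unit vectors $v\in V$;*

*(b) $\Psi(V)\le-\nu_f(x^*)+O(\varepsilon)$;*

*(c) (R1) and (R2) hold with $G=\Gamma+O(\varepsilon)$, $\epsilon_0=O(\varepsilon)$ and $D$ as in (3).*

*Proof* Conditions (C1) and (C2) give $\mathcal A_R=\mathcal A$. The singular values of $c'_{\mathcal A}(x)$ and $c'_{\mathcal A}(x^*)$, listed as $n$ numbers including zeros, differ by $O(\eta)$. By (C2), exactly $\dim S$ of the former are at most $1/R$, and these are $O(\eta)$. Hence $\|c'_{\mathcal A}(x^*)v\|=O(\eta)$ for unit vectors $v\in V$. Using (C2) once more proves (a).

The polar factor of the orthogonal projection from $V$ to $S$ is therefore an isometry $U$ of $V$ onto $S$ with $\|Uv-v\|=O(\eta)\|v\|$. For $X\in\mathcal X(V)$, put $X_*=UXU^T\in\mathcal X(S)$. Replacing $(x,X)$ by $(x^*,X_*)$ changes the expression in braces in (9) by $O(R^2\eta+R\omega(\eta))=O(\varepsilon)$, uniformly for $\|w\|\le R$.

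After this replacement, the minimum in (9) is exactly $\sigma(X_*)$. Indeed, $w(X_*)$ is admissible by (C3) and gives that value. Conversely, for every $y\in\Lambda_0$ we have $R\|\Pi s\|\ge y^Ts$ and $\nabla_x\mathcal L(x^*,y)=0$. So the expression in braces is at least $\langle\nabla_x^2\mathcal L(x^*,y),X_*\rangle$. We conclude that

$$
|\tilde\sigma(X)-\sigma(X_*)|=O(\varepsilon)\quad\text{on }\mathcal X(V). \tag{11}
$$

Now (b) follows from (5), and (R1) follows from Proposition 3.1(a) applied to $UW$. Finally, if $X',X''$ are as in (R2) and $y\in\Lambda_0$, then

$$
|\langle\nabla_x^2\mathcal L(x^*,y),X'_*-X''_*\rangle|
\le\alpha\Big(\|H_0\|+\sum_i|y_i|\|H_i\|\Big)+O(\varepsilon)\le\alpha D+O(\varepsilon).
$$

Together with (11), this proves (R2). □

The next theorem is the descent guarantee on which the convergence results rest.

**Theorem 4.1** *There is a universal polynomial $\mathsf p$ with the following property. Let $x^*$ be a KKT point satisfying EB, with condition bound $M$ and $\nu_f(x^*)>0$. Put*

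$$
b_{\rm I}=\sqrt{2m}\,\Gamma,\qquad b_{\rm II}=\Gamma+\delta D .
$$

*If $R\ge\mathsf p(M)$ and $\|x-x^*\|\le R^{-5}$, then the points returned by Algorithm 1 satisfy, for $J\in\{{\rm I},{\rm II}\}$,*

$$
\|r(z_J)\|\le\zeta,\qquad
f(z_J)\le f(x)-\frac{\nu_f(x^*)-b_J-\mathsf p(M)\,\varepsilon}{2R^4}.
$$

*Proof* Let $v=v_J$. Since $D$ and $m$ are $O(1)$, Lemma 4.1 and Proposition 3.2 give

$$
\tilde\sigma[v]\le-\nu_f(x^*)+b_J+O(\varepsilon). \tag{12}
$$

We have $\|z^0-x-tv\|\le t/(2R)$, and the segment from $x$ to $z^0$ lies within distance $3t$ of $x^*$. For $\psi=f$ and for $\psi=c_i$ with $i\in\mathcal A$, it follows that

$$
\psi(z^0)=\psi(x)+t\nabla\psi(x)^Tv+\tfrac{t^2}{2}\big(\nabla\psi(x)^Tw+v^T\nabla^2\psi(x)v\big)+O(t^2\varepsilon).
$$

Each of these functions has $\nabla\psi(x^*)\perp S$, so $\nabla\psi(x)^Tv=O(\eta)$ by Lemma 4.1(a). Also, $c_i(x)=O(\eta)$ for $i\in\mathcal A$, and $\eta\le t^2/R$. The remaining inequalities are strictly satisfied at $z^0$ by (C2). Therefore

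$$
\|r(z^0)\|\le\tfrac{t^2}{2}\|\Pi s(vv^T,w)\|+O(t^2\varepsilon).
$$

For $R\ge4M^2$, the choice of $w$ now yields

$$
f(z^0)+4M^2\|r(z^0)\|\le f(x)+\tfrac{t^2}{2}\tilde\sigma[v]+O(t^2\varepsilon). \tag{13}
$$

Lemma 2.2 applies to $z^0$ once $\mathsf p$ is large enough. It gives $\|r(z_J)\|\le\zeta$ and $\|z_J-z^0\|\le4M\|r(z^0)\|$. By (C1), $f(z_J)$ is then at most the left-hand side of (13). Combining (12) and (13) finishes the proof. □

We now insert the search into the safeguarded framework of [2, 4]. At iteration $k$, the Powell-Hestenes-Rockafellar function is

$$
\mathcal L_k(x)=f(x)+\frac1{2\rho_k}\big\|\Pi\big(\bar y^k+\rho_kc(x)\big)\big\|^2 .
$$

> **Algorithm 2** Safeguarded augmented Lagrangian method with probing
>
> **step 1** Choose $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, tolerances $\theta_k\in(0,1)$ with $\theta_k\downarrow0$, a bounded set $Y\subset\mathbb Y$, a vector $\bar y^1\in Y$ and a starting point. Set $k=1$.
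>
> **step 2** From the current point, and without increasing $\mathcal L_k$, find $x$ with $\|\nabla\mathcal L_k(x)\|\le\theta_k$.
>
> **step 3** Put $\zeta_k=\theta_k/(1+\rho_k+\|\bar y^k\|)$. Run Probe$(x,R,\zeta_k)$ for all integers $4\le R\le\theta_k^{-1/5}$. If a returned point $z$ has $\mathcal L_k(z)\le\mathcal L_k(x)-\theta_k$, repeat step 2 from $z$. Otherwise set $x^k=x$.
>
> **step 4** Put $y^k=\Pi(\bar y^k+\rho_kc(x^k))$ and $e^k=(y^k-\bar y^k)/\rho_k$. If $k=1$ or $\|e^k\|_\infty\le\tau\|e^{k-1}\|_\infty$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.
>
> **step 5** Choose $\bar y^{k+1}\in Y$, increase $k$ by one, and go to step 2.

**Remark 4.1** Suppose that $f$ is bounded below. Then a point as in step 2 exists by Ekeland's principle. At iteration $k$, step 3 is executed at most $1+\Delta_k/\theta_k$ times, where $\Delta_k$ is the initial value of $\mathcal L_k$ minus $\inf f$.

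In one probe, computing $z_{\rm I}$ takes at most $2+\sqrt{2m}\,R$ convex programs. Computing $z_{\rm II}$ takes one more for each point of the net in (8). All other operations are linear algebra and gradient steps. Thus, for fixed $\delta$, the number of operations and convex programs in step 3 of iteration $k$ is polynomial in $n$, $m$, $\Delta_k$, $1/\theta_k$ and $\ln(1/\zeta_k)$. If Procedure II is omitted, the degree is absolute and the bound $\sqrt{2m}\,\Gamma$ remains valid.

We assume exact solutions for simplicity. An error of $1/R$ in the value of each convex program only adds $O(1/R)$ to (12), and $O(t^2/R)$ to (13).

**Remark 4.2** One may also impose the Hessian test of [4, Algorithm 1] in step 2. Algorithm 2 is then an instance of SALM and retains all the guarantees proved there. We do not need that test.

Put $\pi_k=\theta_k+\|\bar y^k\|\|e^k\|$.

**Lemma 4.2** *Let $x^*$ be a KKT point satisfying EB, with condition bound $M$. Suppose that an integer $R\ge\max\{4,\mathsf p(M)\}$ satisfies $\max\{\|x^k-x^*\|,\pi_k\}\le R^{-5}$. Then, with $\varepsilon$ given by (10) for $x=x^k$,*

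$$
\nu_f(x^*)\le\min\{\sqrt{2m}\,\Gamma,\ \Gamma+\delta D\}+(\mathsf p(M)+4)\,\varepsilon .
$$

*Proof* We may assume that $\nu_f(x^*)>0$. Since $\theta_k\le R^{-5}$, Probe$(x^k,R,\zeta_k)$ was run and both its points were rejected. Let $z$ be either of them, and put $C_k=\|\bar y^k\|^2/(2\rho_k)$. By Theorem 4.1, $\|r(z)\|\le\zeta_k$. Hence

$$
\mathcal L_k(z)-C_k\le f(z)+\|\bar y^k\|\|r(z)\|+\tfrac{\rho_k}{2}\|r(z)\|^2\le f(z)+\theta_k .
$$

On the other hand, $y^k=\bar y^k+\rho_ke^k$ gives

$$
\mathcal L_k(x^k)-C_k\ge f(x^k)-\|\bar y^k\|\|e^k\| .
$$

Rejection therefore implies $f(z)>f(x^k)-2\pi_k\ge f(x^k)-2R^{-5}$. Comparing with Theorem 4.1, we obtain $\nu_f(x^*)\le b_J+\mathsf p(M)\varepsilon+4/R$ for both values of $J$. □

**Theorem 4.2** *Let $x^*$ be a feasible accumulation point of a sequence generated by Algorithm 2, and suppose that EB holds at $x^*$. Then $x^*$ is a KKT point and*

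$$
\nu_f(x^*)\le\min\{\sqrt{2m}\,\Gamma,\ \Gamma+\delta D\}.
$$

*Proof* Pass to a subsequence with $x^k\to x^*$. If the penalty parameters are bounded, step 4 gives $e^k\to0$. Otherwise $\rho_k\to\infty$, and the same conclusion follows from $\|e^k\|\le\|r(x^k)\|+2\|\bar y^k\|/\rho_k$. In both cases $\pi_k\to0$.

We show that the multipliers are bounded, as in [5]. By step 2, the vectors $c'(x^k)^Ty^k$ are bounded. Since $\|y^k-\rho_kr(x^k)\|\le\|\bar y^k\|$, so are the vectors $\rho_k\nabla P(x^k)$. By (6), the vectors $\rho_kr(x^k)$ are bounded, and hence so are the $y^k$.

If $g_i(x^*)<0$, then $e_i^k=\max\{g_i(x^k),-\bar y_i^k/\rho_k\}\to0$ forces $y_i^k=0$ for large $k$. Every cluster point of $y^k$ is therefore a KKT multiplier.

Fix a condition bound $M$ and an integer $R\ge\max\{4,\mathsf p(M)\}$. Lemma 4.2 applies for all large $k$ in the subsequence. Let $k\to\infty$ and then $R\to\infty$. Continuity of the Hessians makes $\varepsilon$ tend to zero. □

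**Corollary 4.1** *Let EB hold at a feasible accumulation point $x^*$ of Algorithm 2. If WSOC holds at $x^*$ for every $C^2$ objective whose unique global minimizer on $\Omega$ is $x^*$, then WSOC holds at $x^*$ for $f$. In particular, WSOC holds at $x^*$ under EB and any one of the following:*

*(a) AL2-regularity;*

*(b) EB at $x^*$ for the single equality system $c_{\mathcal A}(x)=0$;*

*(c) MFCQ, with the rank of the active gradients increasing by at most one near $x^*$;*

*(d) MFCQ, with $\Lambda$ a segment.*

*Proof* By Theorem 4.2 and Lemma 2.1, it suffices that $\Gamma=0$. This is immediate under the first hypothesis. Each of (a), (c) and (d) implies WSOC at a local minimizer, by [4, Theorems 3.1 and 5.3], [21] and [11], respectively. For (d), note that all the objectives in Definition 3.1 have the same set $\Lambda$.

Under (b), the argument of Lemma 2.1 provides, for each $X$, a vector $w$ satisfying all the constraints of (4) with equality. Then $\langle\nabla_x^2\mathcal L(x^*,y),X\rangle$ does not depend on $y\in\Lambda$. So $\sigma$ is linear, and Proposition 3.1(b) gives $\Gamma=0$. □

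Case (b) uses only two of the error bounds that make up strong-EB. We now give the nonasymptotic result.

**Theorem 4.3** *There is a universal polynomial $\mathsf p_1$ with the following property. Let $x^*$ be any KKT point satisfying EB, with a condition bound $M$ such that $\omega(a)\le Ma$ for $0\le a<1/M$. Then every iterate of Algorithm 2 satisfies*

$$
\nu_f(x^*)\le\min\{\sqrt{2m}\,\Gamma,\ \Gamma+\delta D\}+\mathsf p_1(M)\big(\|x^k-x^*\|+\pi_k\big)^{1/5}.
$$

*Proof* Put $\xi=\|x^k-x^*\|+\pi_k$ and $R=\lfloor\xi^{-1/5}\rfloor$. If $R\ge\max\{4,\mathsf p(M)\}$, then Lemma 4.2 applies with $\varepsilon=O(1/R)=O(\xi^{1/5})$. Otherwise $\xi^{-1/5}=O(1)$, and the claim follows from $\nu_f(x^*)\le D=O(1)$. □

## 5 The Limits of What Can Be Guaranteed

We first show that Corollary 4.1 fails for SALM itself.

**Example 5.1** For $N\ge1$ and variables $(a,u_0,\dots,u_N)$, consider the $2N$ constraints

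$$
\pm u_0u_i-a\le0,\qquad i=1,\dots,N.
$$

MFCQ and EB hold. At the origin, $S=\{a=0\}$. The active gradients have rank $1$ there and rank $N+1$ wherever $u_0\ne0$.

If the origin is a KKT point, then $\nabla f(0)=(\lambda,0,\dots,0)$ with $\lambda\ge0$, and

$$
\sigma(X)=\langle\nabla^2f(0),X\rangle+2\lambda\max_{i\ge1}|X_{0i}| .
$$

One step of Cholesky factorization splits $X$ into a positive semidefinite matrix of rank at most one and a positive semidefinite matrix whose row $0$ vanishes. Hence $\hat\sigma=\sigma$; compare the common-factor cones in [9]. By Proposition 3.1(b), $\Gamma=0$ for every $\lambda$, so Corollary 4.1 applies.

Now take $f=a-\sum_{i\ge1}u_i^2$, for which $\nu_f(0)=2$. Let $x^k=(0,1/k,0,\dots,0)$, $\rho_k=k^2$ and $\bar y^k_i=1/(2N)$. All constraints are active at $x^k$, we have $\nabla\mathcal L_k(x^k)=0$, and

$$
\nabla_x^2\mathcal L(x^k,\bar y^k)+\rho_k\sum_i\nabla g_i(x^k)\nabla g_i(x^k)^T=\operatorname{diag}(2Nk^2,0,\dots,0)\succeq0 .
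$$

Thus the origin satisfies the AL-AKKT2 condition [4, Definition 3.1]. By [4, Theorem 5.2], it is the limit of a sequence generated by SALM.

Each $x^k$ is even a local minimizer, because $f\ge|u_0|\max_{i\ge1}|u_i|-\sum_{i\ge1}u_i^2$ on $\Omega$. No test that accepts all local minimizers can exclude this sequence. This is why Algorithm 2 keeps trying long steps as $k$ grows.

We turn to computational limits. Consider a family of problems with rational polynomial data and a feasible origin. Call the family *escapable* if there are a polynomial $\mathsf q$ and an algorithm with the following property. Given a member of encoding length $L$ and a rational $\zeta>0$, the algorithm finds, in time polynomial in the input length and $1/\zeta$, a point $z$ with

$$
\|r(z)\|\le\zeta,\qquad f(z)\le f(0)-1/\mathsf q(L).
$$

Suppose that the origin is a KKT point satisfying EB, that $\nu_f(0)>b_J$, and that $M$, the Lipschitz constants of the Hessians and $1/(\nu_f(0)-b_J)$ are polynomially bounded. Then Theorem 4.1 produces such a point with polynomially many convex programs. We show that neither EB nor the excess of $b_J$ over $\Gamma$ can be removed.

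Both reductions start from positive 2-in-4 satisfiability, which is NP-complete by Schaefer's dichotomy theorem [23]. An instance is a $0/1$ matrix $A$ with $N$ columns and four ones in each row. A solution is a vector $\xi\in\{-1,1\}^N$ with $A\xi=0$. The entries of $A\xi$ are even for every sign vector, so for $\chi\in\mathbb R^N$,

$$
\max_j\big||\chi_j|-1\big|\le\tfrac14\ \text{ and }\ \|A\chi\|_\infty\le\tfrac14
\quad\Longrightarrow\quad A\operatorname{sign}(\chi)=0 . \tag{14}
$$

Each family below consists of the problems built from solvable instances. If an escape point reveals a solution, then escapability implies P = NP: run the algorithm on any instance for the allotted time and check the result.

**Theorem 5.1** *Unless P = NP, there is a family that is not escapable, in which the data have degree at most seven and the origin is a KKT point with $\Gamma=0$ and $\nu_f(0)=2$.*

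*Proof* In the variables $(a,u)\in\mathbb R\times\mathbb R^N$, take $f=a^4-a^2$ and the constraints

$$
a(u_j^2-a^6)=0,\qquad \pm au_j-a^4\le0\quad(j=1,\dots,N),\qquad aAu=0 .
$$

All constraint gradients vanish at the origin, and the constraint Hessians there have only mixed $(a,u)$ entries. Hence the origin is a KKT point and $\nu_f(0)=2$.

If $\xi$ is a solution, then $\Omega$ contains the hyperplane $a=0$ and the curve $a\mapsto(a,a^3\xi)$. Any $\varphi$ minimized at the origin therefore satisfies

$$
\nabla\varphi(0)=0,\qquad \nabla^2_{uu}\varphi(0)\succeq0,\qquad \partial^2_{aa}\varphi(0)\ge0.
$$

The multipliers of the inequalities can cancel all the mixed entries of $\nabla^2\varphi(0)$. So $\varphi$ satisfies WSOC, and $\Gamma=0$.

Finally, suppose that $f(a,u)\le-\beta<0$ and $\|r(a,u)\|\le\beta^4/4$. Then $\beta\le a^2<1$. The vector $\chi=u/a^3$ satisfies $|\chi_j^2-1|\le\frac14$ and $\|A\chi\|_\infty\le\frac14$, so (14) yields a solution. □

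**Theorem 5.2** *Unless P = NP, there is a family with quadratic data that is not escapable and has the following properties. The origin is a KKT point satisfying MFCQ and EB, it has a condition bound polynomial in $n$, and*

$$
\nu_f(0)\ge\Gamma+\frac1{8n}.
$$

*Proof* Put $s=2N$. For $u\in\mathbb R^s$, write $\chi_j(u)=u_ju_{N+j}$. Let $Q_l$ run through the symmetric matrices of the forms

$$
u_i^2-\tfrac54u_j^2\quad(i\ne j),\qquad \pm\big(A\chi(u)\big)_i-\tfrac14u_1^2\quad(i\text{ a row index of }A).
$$

They satisfy $\|Q_l\|\le2$. If all these forms are negative at $u$, then $u_1\ne0$, and (14) applied to $\chi(u)/u_1^2$ yields a solution.

*The problem.* Set

$$
T=196s^3,\qquad K=80s^3,\qquad \kappa=s^2/K^2,\qquad \mathcal G=K^{-1}\mathbb Z\cap[-1,1].
$$

In the variables $u$, $a$ and $(b_{ij})_{i,j=1}^s$, minimize

$$
f=a+T\Big(\sum_{i,j}b_{ij}-(1-\kappa)\|u\|^2\Big)
$$

subject to

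$$
u^TQ_lu\le a\quad\text{for all }l,\qquad 2tu_iu_j-t^2\|u\|^2\le b_{ij}\quad\text{for all }i,j\text{ and }t\in\mathcal G .
$$

Increasing $a$ and the $b_{ij}$ shows that MFCQ holds and that EB holds with constant $1$. At the origin all constraints are active, $S$ is the $u$-space, and $\Lambda$ is a product of simplices of total masses $1$ and $T$. The nonzero singular values of the Jacobian are at least $1$. Problem (4) is solved by coordinatewise maxima of quantities bounded by an absolute constant. Hence there is a condition bound polynomial in $s\le n$.

On $\mathcal X(S)$ we have $\frac12\sigma=\sigma_1+T(\sigma_2-1+\kappa)$, where

$$
\sigma_1(X)=\max_l\langle Q_l,X\rangle,\qquad
\sigma_2(X)=\sum_{i,j}\max_{t\in\mathcal G}(2tX_{ij}-t^2).
$$

The identity $2tX_{ij}-t^2=X_{ij}^2-(X_{ij}-t)^2$ gives

$$
\|X\|_F^2-\kappa\le\sigma_2(X)\le\|X\|_F^2 . \tag{15}
$$

*An escape point reveals a solution.* If $\|r\|\le\zeta$, then (15), applied to matrices of rank one, gives $\sum b_{ij}\ge(1-\kappa)\|u\|^2-s^2\zeta$. Therefore

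$$
\max_lu^TQ_lu\le f+(1+Ts^2)\zeta .
$$

The right-hand side is negative when $f\le-\beta$ and $\zeta<\beta/(1+Ts^2)$.

*The violation exceeds the defect.* Let $\xi$ be a solution. Choose $u_1,\dots,u_N$ and $\epsilon$ independently and uniformly in $\{-1,1\}$, and set $u_{N+j}=\epsilon\xi_ju_j$. Every resulting unit vector $d=u/\sqrt s$ has $\sigma_1[d]=-1/(4s)$. The mean of $dd^T$ is $X_0=\mathbb I/s$. By (5) and (15),

$$
\tfrac12\nu_f(0)\ge-\sigma_1(X_0)+T(1-1/s-\kappa). \tag{16}
$$

Take $X\in\mathcal X(S)$, and put $\Delta=\|X-X_0\|_F$ and $\lambda=\min\{1,s\Delta\}$. Then $X=(1-\lambda)X_0+\lambda X'$ for some $X'\in\mathcal X(S)$. Decomposing $X_0$ as above and $X'$ spectrally gives

$$
\tfrac12\hat\sigma(X)\le-\frac1{4s}+3s\Delta+T\kappa .
$$

Also, $\sigma_1(X)\ge\sigma_1(X_0)-4\lambda$ and $\|X\|_F^2=1/s+\Delta^2$. Hence

$$
\tfrac12\sigma(X)\ge\sigma_1(X_0)-4s\Delta+T(1/s+\Delta^2-1).
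$$

Subtracting and using (16), we obtain

$$
\tfrac12\big(\hat\sigma(X)-\sigma(X)\big)\le\tfrac12\nu_f(0)-\frac1{4s}+\big(7s\Delta-T\Delta^2\big)+2T\kappa .
$$

Each of the last two terms is at most $1/(16s)$, by the choice of $T$ and $K$. Proposition 3.1(b) now gives $\Gamma\le\nu_f(0)-1/(4s)$, which implies the claim. □

## 6 Final Remarks

At feasible accumulation points satisfying the error bound, an augmented Lagrangian method needs no stronger constraint qualification for WSOC than minimizers do. When minimizers themselves can violate WSOC, the method comes within $\delta D$ of their worst violation, using polynomially many convex programs per search for each fixed $\delta$. Unless P = NP, the descent guarantee behind these results cannot dispense with the error bound or reach the threshold $\Gamma$ in fully polynomial time.

We do not know whether the factor $\sqrt{2m}$ can be replaced by a constant larger than one at fully polynomial cost. We have not optimized the exponent $1/5$ in Theorem 4.3 or tested the method numerically. As in [4], feasibility of the accumulation point is assumed.
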